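# How Adaptive Must a Receiver Be for Communication to Emerge?

Claude

*Autonomous unpublished manuscript*

## Abstract

How often must a listener be willing to change its mind before a language can emerge? In the online Lewis signaling game, a stable sender and a receiver with low *tracking regret* are known to achieve sublinear communication regret. We determine how much of this adaptivity is needed. Suppose the sender knows only that the receiver competes with decoder sequences of $p$ segments. For any fixed numbers $N>M\ge2$ of states and messages, the best regret per round that the sender can guarantee is $\exp(-\Theta(p^2))$, whereas the existing analysis gives $\mathcal O(1/p)$. Consequently, no constant amount of adaptivity suffices, and $\Theta(\sqrt{\log T})$ segments are necessary and sufficient for regret $\tilde{\mathcal O}(\sqrt T)$ over $T$ rounds. For general binary rewards we prove a dichotomy: the rate is either $\Theta(1/p)$ or exponentially small, according to an explicit condition on the game.

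## 1 Introduction

A speaker rarely gets to choose how its listener learns. Ananthakrishnan et al. [n.d.] therefore study emergent communication through *classes* of learning algorithms. In their game, a sender observes one of $N$ states and sends one of $M$ messages, and a receiver tries to name the state. They prove that a sender with few switches and a receiver with low tracking regret achieve communication regret $\tilde{\mathcal O}(T^{2/3})$.

That analysis asks the receiver to follow every change of the sender's code, and the number of changes is polynomial in $T$. It leaves open whether a better sender could manage with a much more rigid partner.

> *If the receiver is only as good as the best sequence of $p$ decoders, how much regret is unavoidable?*

Write $\varepsilon(p)$ for the unavoidable regret per round. The known argument, with a sender that switches fewer than $p$ times, gives $\varepsilon(p)=\mathcal O(1/p)$.

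| Game | Upper bound on $\varepsilon(p)$ | Lower bound on $\varepsilon(p)$ |
|---|---|---|
| Reconstruction, stable-sender analysis | $\mathcal O(1/p)$ | |
| Reconstruction, this paper | $e^{-\Omega(p^2)}$ (Thm. 5.2) | $e^{-\mathcal O(p^2)}$ (Thm. 5.3) |
| Binary rewards, adjacent languages compatible | $e^{-\Omega(p)}$ (Thm. 6.2) | |
| All other games with binary rewards | $\mathcal O(1/p)$ | $\Omega(1/p)$ (Thm. 6.2) |

*Table 1: Regret per round with a receiver that tracks $p$ segments. The game is fixed, and constants may depend on it.*

Our main result is that $\varepsilon(p)=\exp(-\Theta(p^2))$. The upper bound comes from a polynomial-time sender that needs no feedback and no prior agreement on meanings. It rests on the fact that one encoder can be read correctly by two quite different decoders. The sender uses one of them to follow the states and holds the other fixed for long periods, so that the distant past uses up few of the receiver's segments. The lower bound holds for every sender, however often it switches and whatever it knows about the receiver's algorithm.

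We then ask which other tasks allow such a saving. For binary rewards, the rate is exponentially small if every two adjacent optimal languages can share an encoder, and it is $\Theta(1/p)$ otherwise. Merely forgiving small reconstruction errors can move a game from the first class to the second.

## 2 Model and Preliminaries

The states are $\Omega=[N]$ and the messages are $[M]$, with $2\le M<N$. The receiver has a finite action set $\mathcal A$, and the common reward is $r:\Omega\times\mathcal A\to\{0,1\}$. Until Section 6 we study the *reconstruction game*, where $\mathcal A=\Omega$ and $r(\omega,a)=\mathbb 1\{a=\omega\}$.

The horizon $T$ is known, and nature fixes $\omega_1,\dots,\omega_T$ in advance. Round $t$ proceeds as follows:

1. The sender observes $\omega_t$ and sends $m_t$.
2. The receiver observes $m_t$ and plays $a_t$.
3. Both observe and earn $r(\omega_t,a_t)$.

An encoder is a map $\sigma:\Omega\to[M]$, and a decoder is a map $\rho:[M]\to\mathcal A$. The *communication regret* is
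$$R_T=\mathrm{OPT}-\sum_t r(\omega_t,a_t),\qquad \mathrm{OPT}=\max_{\sigma,\rho}\sum_t r(\omega_t,\rho(\sigma(\omega_t))).$$

### 2.1 Measuring Adaptivity

**Definition 2.1 (Tracking regret).** Let $V_p$ be the maximum of $\sum_t r(\omega_t,\rho_t(m_t))$ over decoder sequences $(\rho_t)$ with at most $p$ segments, that is, at most $p-1$ changes. A receiver has *$p$-segment tracking regret $\tau$* if its expected reward is at least $V_p-\tau$ on every fixed sequence of states and messages.

The case $p=1$ is external regret.

**Definition 2.2 (Price of limited adaptivity).** Define
$$\Gamma_T(p)=\min_{\text{sender}}\ \max_{\omega_1,\dots,\omega_T}\big(\mathrm{OPT}-\mathbb E V_p\big),\qquad \varepsilon(p)=\limsup_{T\to\infty}\frac{\Gamma_T(p)}T .$$
The minimum is over randomized senders that choose $m_t$ from $\omega_1,\dots,\omega_t$ and their own coins.

Constant state sequences show that $\Gamma_T(p)\ge0$. The next proposition, proved in Appendix A.1, shows that $\Gamma_T(p)$ governs play with actual receivers.

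**Proposition 2.3.** *Let $\gamma=\sqrt{|\mathcal A|\,p\ln(T|\mathcal A|^M)/T}$.*

1. *Some sender has $\mathbb ER_T\le\Gamma_T(p)+\tau$ on every state sequence, with every receiver of $p$-segment tracking regret $\tau$.*
2. *If $\gamma\le1/2$, there is a receiver of $p$-segment tracking regret $4\gamma T$ with which every sender has $\mathbb ER_T\ge\Gamma_T(p)-3\sqrt\gamma\,T$ on some state sequence. The sender may know this receiver and observe its past actions.*

The receiver in part 2 is the standard Exp4 algorithm. For $p=1$, it amounts to one copy of Exp3 per message.

## 3 Related Work

The model and the sufficiency of stability and adaptivity are due to Ananthakrishnan et al. [n.d.], who later extended the analysis to assistance games [2026]. They remark that external regret is too weak a requirement on the receiver, but give no lower bound of this kind. They also obtain $\tilde{\mathcal O}(\sqrt T)$ regret with receivers designed to follow a synchronization protocol, as György and Neu [2014] do for limited-delay source coding. Our receiver is a black box.

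Tracking regret originates with Herbster and Warmuth [1998], and Exp3, Exp4 and Exp3.S with Auer et al. [2002]. Altschuler and Talwar [2018] show that prediction with a fixed number of experts and $p\le\sqrt T$ switches has regret $\tilde\Theta(T/p)$. This is the barrier met by the stable-sender analysis. Strategizing against no-regret learners in a fixed game is studied by Deng et al. [2019].

One ingredient of our sender comes from Bhaskara et al. [2023]: receiving the better of two actions in hindsight, even with only a fixed probability, makes regret independent of the horizon. Their learner gets a new hindsight choice in every round. Ours gets $p$ choices in the whole game, and our problem is to make the best use of them. The condition in Section 6 resembles local observability in partial monitoring [Bartók et al., 2014], although our sender has full information.

## 4 Warmup: three states and two messages

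Let $N=3$ and $M=2$. Every encoder *pools* some pair of states on one message, and every decoder drops a state. If the third state has its own message, a decoder can drop either member of the pool and recover the other two states. So the sender proposes two options, and the receiver chooses between them.

**Proposition 4.1.** *For $N=3$ and $M=2$, $\varepsilon(1)\ge1/15$. In particular, every sender has linear worst-case regret with the Exp3 receiver of Proposition 2.3.*

*Proof.* Let $T=5u$. Nature first plays the cycle $1,2,3$ exactly $u$ times. For a pair $P$, let $x_P$ count the cycles in which its two states get the same message. Some $P$ has $\mathbb Ex_P\ge u/3$. Nature finishes with $u$ copies of each state of this pair, so $\mathrm{OPT}=4u$. A decoder with image $P$ earns at most $4u-x_P$. Any other decoder earns at most $3u\le4u-x_P$. ∎

Here is the intuition for larger $p$. When state frequencies fluctuate, the receiver's choice within the pool earns a surplus over the best fixed decoder. The sender can spend this surplus by reacting at a coarser scale. Each doubling of the scale takes a bounded number of segments, which suggests the rate $e^{-\Theta(p)}$.

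To do better, the sender keeps state 3, say, in the pool for about $p$ consecutive doublings. Much later, when these scales have become negligible, the single decoder that drops state 3 can serve that entire period. With about $p$ periods, the sender covers about $p^2$ scales.

## 5 Main Results

### 5.1 A Sender for Rigid Receivers

A *dictionary* is a set $S$ of $M$ states. There are $n=\binom NM$ of them. For an interval $I$, let $c_I(\omega)$ count the occurrences of $\omega$, and put
$$c_I(S)=\sum_{\omega\in S}c_I(\omega),\qquad f(I)=\max_S c_I(S),\qquad \ell_I(S)=f(I)-c_I(S).$$
The sender divides time into *batches*. Let $L(S)$ be the sum of $\ell_I(S)$ over completed batches, and let $L^*=\min_SL(S)$. These quantities never decrease. At the end of the game,
$$\mathrm{OPT}=\sum_If(I)-L^*. \tag{1}$$

For $B>L^*$, let $X$ and $Y$ be the intersection and the union of the dictionaries with $L(S)<B$. Define the *face*
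$$F(B)=\{S:\ X\subseteq S\subseteq Y,\ |S|=M\}.$$
For $B\le L^*$, put $F(B)=\emptyset$. Faces are updated only between batches.

Given an integer $q$, set
$$\theta=\frac1{MN},\qquad \beta=\frac\theta4,\qquad \kappa=\Big\lceil\frac4\beta\Big(1+\frac{\ln n}\beta\Big)\Big\rceil,\qquad k=3MN^2\kappa,$$
$$\delta_e=2^e\big\lceil 2^{1-q^2}T/\kappa\big\rceil,\qquad D_e=\kappa\delta_e\qquad(e\ge0).$$
A batch belongs to *epoch* $e$ if $e$ is the least index with $L^*<D_e$ at its start. *Period* $j\ge0$ consists of epochs $jq,\dots,jq+q-1$. Write $B_j=D_{jq+q-1}$.

**Definition 5.1 (Anchored sender).** In a batch $I$ of epoch $e$ and period $j$, the sender acts as follows.

1. If this is the period's first batch, draw an *anchor* $A$ uniformly from $F(B_j)$. Give its states the messages $1,\dots,M$ in increasing order, for the whole period.
2. Draw $S_I\in F(D_e)$ with probability proportional to $\exp(-\beta L^e(S)/\delta_e)$, where $L^e$ is the part of $L$ accumulated in the current epoch.
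3. Give the states of $S_I\setminus A$ the messages of $A\setminus S_I$, one each. Give every state outside $A\cup S_I$ an independent uniform message. Use this encoder throughout the batch.
4. End the batch as soon as some $S\in F(D_e)$ has $\ell_I(S)=\delta_e$, or when the game ends.

**Theorem 5.2.** *Let $q\ge6\log_2N+4$ and $p\ge(N+3)kq$, where $k=\mathcal O(M^4N^4\log N)$ is as above. On every state sequence, the anchored sender satisfies*
$$\mathrm{OPT}-\mathbb EV_p\le2^{1-q^2}T+k.$$
*It changes its encoder at most $kq^2$ times and uses $\mathrm{poly}(N)$ arithmetic operations per round.*

*Proof sketch.* Each epoch has at most $k$ batches. Step 2 is Hedge [Freund and Schapire, 1997], and its total loss is at most about $(1+\theta/2)L^*$. The random messages in step 3 let the best decoder for a batch recover a $\theta$ fraction of this loss, which leaves a surplus of about $\theta L^*/2$.

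The comparator uses one decoder per batch in the last two periods and in at most $N$ exceptional earlier ones. In every other period it uses only the anchor's decoder, and the surplus pays for the difference. See Appendix A.2. ∎

### 5.2 A Matching Lower Bound

**Theorem 5.3.** *There is an absolute constant $C$ such that, for all $N>M\ge2$ and all $p,T\ge1$,*
$$\Gamma_T(p)\ge\Big\lfloor\frac{T}{M^3C^{p^2}}\Big\rfloor .$$

*Proof sketch.* Nature plays $M+1$ states almost uniformly, with small biases. During an *era*, two states take turns being the rarest, at $\Theta(p)$ geometrically growing scales. Nature may stop adding bias at any of these scales. If the sender never pools the two states, low regret requires a new segment at each turn, and the segments run out. So the sender must pool them at some point in most eras.

Successive eras use the pairs $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. No single decoder handles all three pools, so every three eras consume a segment. After $\Theta(p)$ eras, or $\Theta(p^2)$ scales, the segments run out again. See Appendix A.3. ∎

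### 5.3 The Adaptivity Threshold

**Corollary 5.4.** *Fix $N>M\ge2$. Then $\varepsilon(p)>0$ for every $p$, and $\varepsilon(p)=\exp(-\Theta(p^2))$ as $p\to\infty$. Moreover:*

1. *For some $p=\mathcal O(\sqrt{\log T})$, the anchored sender has $\mathbb ER_T\le\tau+\mathcal O(1)$ with every receiver of $p$-segment tracking regret $\tau$.*
2. *If $p=o(\sqrt{\log T})$, some receiver with $p$-segment tracking regret $\tilde{\mathcal O}(\sqrt T)$ forces worst-case regret $T^{1-o(1)}$ on every sender.*

*Proof.* The claims about $\varepsilon(p)$ follow from Theorem 5.3 and from Theorem 5.2 with $q=\lfloor p/((N+3)k)\rfloor$. For part 1, take the least admissible $q\ge\sqrt{\log_2T}$ and apply Definition 2.1 conditionally on the sender's coins. For part 2, Theorem 5.3 gives $\Gamma_T(p)\ge T^{1-o(1)}$, while the error term in Proposition 2.3 is $\tilde{\mathcal O}(T^{3/4})$. ∎

For example, Exp3.S with $N$ arms, tuned for $p$ segments, has tracking regret $\mathcal O(\sqrt{pNT\log(NT)})$ [Auer et al., 2002, Section 8]. With one copy per message, part 1 gives communication regret $\mathcal O(\sqrt T\log^{3/4}T)$.

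## 6 General Utilities

Now let $r:\Omega\times\mathcal A\to\{0,1\}$ be arbitrary. A decoder $\rho$, paired with its best encoder, has the reward vector $g_\rho(\omega)=\max_m r(\omega,\rho(m))$.

**Definition 6.1.** A *language* is a coordinatewise maximal vector among the $g_\rho$. Distinct languages $v^0,v^1$ are:

- *adjacent* if, for some strictly positive $w\in\mathbb R^N$, they are the only maximizers of $\langle w,\cdot\rangle$ among the $g_\rho$;
- *compatible* if one encoder $\sigma$ and two decoders $\rho^0,\rho^1$ satisfy $r(\omega,\rho^i(\sigma(\omega)))=v^i(\omega)$ for all $\omega$ and $i$.

**Theorem 6.2.** *Fix a game with binary rewards. If every two adjacent languages are compatible, then $\varepsilon(p)\le e^{-\Omega(p)}$ as $p\to\infty$. Otherwise $\varepsilon(p)=\Theta(1/p)$.*

*Proof sketch.* A suboptimal language always has a better neighbor. In the first case, an encoder shared with a random neighbor therefore lets the receiver recover a constant fraction of the loss. In the second case, nature can make the sender commit to one of two languages before revealing which is better. See Appendix A.4. ∎

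**Example 6.3.** Let $\Omega=\mathcal A=\mathbb Z_7$ and $M=2$, and reward any guess within distance one of the state. The languages are the seven vectors with a single zero, and every two are adjacent. The language omitting 0 needs the groups $\{1,2,3\}$ and $\{4,5,6\}$. The language omitting 1 needs $\{2,3,4\}$ and $\{5,6,0\}$. They disagree on whether 3 and 4 share a message, so they are incompatible.

Thus naming the day of the week exactly has rate $e^{-\Theta(p^2)}$, while naming it to within one day has rate $\Theta(1/p)$.

## 7 Discussion and Concluding Remarks

When tracking regret is all that a receiver guarantees, unbounded adaptivity is necessary for communication to emerge. In the reconstruction game very little of it is needed, provided the sender keeps an older reading of its messages valid while it introduces new ones.

Our bounds are tight in their dependence on $p$, but not on the size of the game. The coefficient of $p^2$ in the exponent lies between $1/\mathrm{poly}(N)$ and an absolute constant, and we have not optimized the polynomial. The upper bounds hold in expectation, and high-probability guarantees may behave differently. It also remains open which exponential rates occur in the first case of Theorem 6.2.

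## References

J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.

N. Ananthakrishnan, M. Bedaywi, M. I. Jordan, S. Russell, and N. Haghtalab. Algorithms for emergent communication. Manuscript, n.d.

N. Ananthakrishnan, M. Bedaywi, M. I. Jordan, S. Russell, and N. Haghtalab. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023. arXiv:2211.02703.

Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.

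Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

A. György and G. Neu. Near-optimal rates for limited-delay universal lossy source coding. *IEEE Transactions on Information Theory*, 60(5), 2014.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2), 1998.

## A Full proofs of results

### A.1 Proof of Proposition 2.3

For part 1, take an optimal sender in Definition 2.2. Given its coins, the states and messages are fixed, so Definition 2.1 applies.

For part 2, let $\Pi$ be the set of decoder sequences with at most $p$ segments. Then $\ln|\Pi|\le\Lambda:=p\ln(T|\mathcal A|^M)$. Put $\eta=\gamma/|\mathcal A|$, so that $\Lambda/\eta=\gamma T$.

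The receiver keeps a distribution $\mu_t(\pi)\propto\exp(\eta\sum_{s<t}\hat g_s(\pi))$ on $\Pi$. Let $Q_t$ be the law of $\pi_t(m_t)$ under $\mu_t$. The receiver draws $a_t$ from $P_t(a)=(1-\gamma)Q_t(a)+\eta$ and sets
$$\hat g_t(\pi)=\frac{r(\omega_t,a_t)\,\mathbb 1\{\pi_t(m_t)=a_t\}}{P_t(a_t)}\in[0,1/\eta].$$
Conditionally on everything before the draw of $a_t$:

- $\hat g_t(\pi)$ has mean $g_t(\pi):=r(\omega_t,\pi_t(m_t))$ and second moment at most $1/\eta$;
- the mean of $\langle\mu_t,\hat g_t\rangle$ is within $\gamma$ of the expected reward;
- the mean of $\langle\mu_t,\hat g_t^2\rangle$ is at most $\sum_aQ_t(a)/P_t(a)\le2|\mathcal A|$.

Let $\hat G$ and $G$ denote the sums over $t$. Let $Z=\sum_t\langle\mu_t,\hat g_t\rangle$ and $\Phi=\eta^{-1}\ln\big(|\Pi|^{-1}\sum_\pi e^{\eta\hat G(\pi)}\big)$. Jensen's inequality and the bound $e^x\le1+x+x^2$ for $x\le1$ give
$$Z\le\Phi\le Z+\eta\sum_t\langle\mu_t,\hat g_t^2\rangle .$$
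Also $\max\hat G-\gamma T\le\Phi\le\max\hat G$. For fixed states and messages, it follows that $\mathbb EZ\ge V_p-3\gamma T$. Hence the receiver has tracking regret $4\gamma T$.

Now take any sender and any fixed state sequence. For $0<\xi\le\eta$, the conditional mean of $e^{\xi(\hat g_t(\pi)-g_t(\pi))}$ is at most $e^{\xi^2/\eta}$. Choosing $\xi=\eta\sqrt\gamma$ gives
$$\mathbb E\max_\pi\big(\hat G(\pi)-G(\pi)\big)\le\Lambda/\xi+\xi T/\eta=2\sqrt\gamma\,T.$$
Since $Z\le\max\hat G$, the expected reward is at most $\mathbb EV_p+3\sqrt\gamma\,T$.

A sender as in Definition 2.2 can simulate this whole interaction with its own coins. So some state sequence has $\mathrm{OPT}-\mathbb EV_p\ge\Gamma_T(p)$. ∎

### A.2 Proof of Theorem 5.2

Fix the state sequence. It determines all batches, losses and faces. In particular, $S_I$ is independent of the anchor.

A loss $\ell_I(S)$ is an integer that changes by at most one per round. Hence $\ell_I(S)\le\delta_e$ on $F(D_e)$ in every batch of epoch $e$. Such a batch raises $L^*$ by at most $\delta_e\le D_e$, so no epoch is skipped. Since $L^*<T\le D_{q^2-1}$ at the start of every batch, there are at most $q^2$ epochs and at most $q$ periods.

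**Lemma A.1.** *Faces have the following properties.*

1. *$F(B)$ grows with $B$ and shrinks with time. For fixed $B$, it takes at most $N$ nonempty values and changes at most $N$ times.*
2. *Every $S\in F(B)$ has $L(S)\le2MB$.*
3. *If $\phi(S)=a+\sum_{\omega\in S}b_\omega$ is nonnegative on a nonempty face, its mean there is at least $1/N$ times its maximum.*

*Proof.* (1) Monotonicity is immediate. The number $|Y\setminus X|$ lies in $\{0,2,3,\dots,N\}$ and decreases at each change between nonempty faces.

(2) Let $c$ be the total counts over completed batches, and let $S^*$ minimize $L$. Choose $z$ with $c\ge z$ on $S^*$ and $c\le z$ elsewhere. For every dictionary $S$,
$$L(S)-L^*=\sum_{\omega\in S\triangle S^*}|c(\omega)-z|.$$
If $S\in F(B)$, each $\omega\in S\triangle S^*$ also lies in $S'\triangle S^*$ for some $S'$ with $L(S')<B$. So each of the at most $2M$ terms is below $B-L^*$, and $L(S)\le L^*+2M(B-L^*)\le2MB$.

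(3) The case of a singleton face is trivial. Otherwise, arrange $Y\setminus X$ on a cycle and rotate the part of a maximizer that lies outside $X$. This gives a list of at most $N$ members of the face. Each state is as frequent in this list as in the whole face, so $\phi$ has the same mean on both. Nonnegativity finishes the proof. ∎

**Lemma A.2.** *Each epoch has at most $k$ batches.*

*Proof.* Consider the consecutive batches of epoch $e$ that start with the same face $F=F(D_e)$. By Lemma A.1(3), each of them, except possibly the last batch of the game, raises the mean of $L$ on $F$ by at least $\delta_e/N$. By Lemma A.1(2), this mean is at most $2M\kappa\delta_e$ when any of them starts. So there are at most $2MN\kappa+1\le3MN\kappa$ such batches for each of at most $N$ faces. ∎

**Lemma A.3.** *Let $W=\sum_I\mathbb E\ell_I(S_I)$. At the end of the game, $(1-\theta)W\le(1-\theta/2)L^*+D_0$.*

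*Proof.* Fix an epoch $e$. The sum of $\exp(-\beta L^e(S)/\delta_e)$ over $F(D_e)$ starts at no more than $n$. We have $e^{-\beta x}\le1-\frac\beta{1+\beta}x$ on $[0,1]$. So a batch multiplies this sum by at most
$$\exp\Big(-\frac\beta{1+\beta}\cdot\frac{\mathbb E\ell_I(S_I)}{\delta_e}\Big),$$
and shrinking the face only reduces it.

Let $S^\circ$ minimize $L$ at the start of the epoch's last batch. It belongs to every face $F(D_e)$ used in the epoch. Comparing the sum with its term gives
$$\sum_{I\text{ in epoch }e}\mathbb E\ell_I(S_I)\le(1+\beta)\big(L^e(S^\circ)+\delta_e\ln n/\beta\big),$$
where $L^e$ is evaluated at the epoch's end. By the choice of $S^\circ$, the loss $L^e(S^\circ)$ exceeds the increase of $L^*$ during the epoch by at most $\delta_e$.

Let $E$ be the last epoch. Summing over epochs and using the definition of $\kappa$,
$$W\le(1+\beta)\big(L^*+2\delta_E(1+\ln n/\beta)\big)\le(1+\beta)(L^*+\beta D_E/2).$$
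Either $E=0$ or $D_E/2=D_{E-1}\le L^*$. Thus $W\le(1+\beta)^2L^*+D_0$. Finally, $(1-\theta)(1+\theta/4)^2\le1-\theta/2$. ∎

**Lemma A.4.** *The best decoder for batch $I$ earns at least $f(I)-(1-\theta)\mathbb E\ell_I(S_I)$ there in expectation.*

*Proof.* Condition on $S_I=S$. The batch's encoder $\sigma$ is a bijection from $S$ to $[M]$, and its inverse earns $c_I(S)$.

Let $S'$ maximize $c_I$, and fix a matching of the states $x\in S\setminus S'$ with the states $y\in S'\setminus S$. The differences $c_I(y)-c_I(x)$ are nonnegative and sum to $\ell_I(S)$. Whenever a matched pair has $\sigma(y)=\sigma(x)$, decode that message as $y$. These changes affect distinct messages, and each gains the corresponding difference.

The face from which the anchor was drawn contains $S$, which omits $y$. Lemma A.1(3), applied to the indicator of omitting $y$, gives $\Pr(y\notin A)\ge1/N$. When $y\notin A$, its message is uniform. Each change therefore occurs with probability at least $1/(MN)=\theta$. ∎

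*Proof of the theorem.* Let $J$ be the last period. If $J\ge2$, put $B=B_{J-2}$, and call a period $j\le J-2$ *quiet* if $F(B)$ is the same at its start and at its end. No other period is quiet. By Lemma A.1(1), at most $N+2$ periods are not quiet.

Build a decoder sequence as follows. In a quiet period, decode each message as its anchor state. In every other period, use the best decoder for each batch. By Lemma A.2, this takes at most $q+(N+2)kq\le p$ segments.

The anchor $A$ of a quiet period $j$ starts in $F(B_j)\subseteq F(B)$, so it is still in $F(B)$ at the period's end. By Lemma A.1(2), the sum of $\ell_I(A)$ over that period is at most $2MB$. Since period $J$ was reached, the final $L^*$ is at least $B_{J-1}=2^qB$.

Our assumption on $q$ gives $2^{q/2}\ge4N^3$ and $2^{q/2}\ge q$, hence $2^q\ge4M^2Nq$. The total loss in quiet periods is therefore at most
$$2MqB\le2Mq\,2^{-q}L^*\le\theta L^*/2.$$
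Lemmas A.3 and A.4 and identity (1) now give
$$\mathbb EV_p\ge\sum_If(I)-(1-\theta)W-\frac\theta2L^*\ge\sum_If(I)-L^*-D_0=\mathrm{OPT}-D_0.$$
Here $D_0\le2^{1-q^2}T+\kappa$. The number of batches is at most $kq^2$.

For the running time, note that $L$, $L^e$ and $\ell_I$ are affine in the indicator vector of $S$. Sorting the counts finds the best dictionary that contains or omits a given state, and hence finds the faces. Sorting also implements step 4. Steps 1 and 2 sample fixed-size subsets with product weights, which takes polynomial time by dynamic programming. ∎

### A.3 Proof of Theorem 5.3

Let $K=576$, $C=K^{50}$ and $u=\lfloor T/(M^3C^{p^2})\rfloor$. We may assume $u\ge1$. Only the states in $[M+1]$ will appear.

**The sequence.** A *cycle* is the list $1,\dots,M+1$. The master sequence has $6p$ *eras*, each era has $4p$ *phases*, and each phase has $4p$ *blocks*. For era $a\in[6p]$ and phase $j\in[4p]$, put
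$$u_{a,j}=uK^{8p(a-1)+j},\qquad H_a=u_{a,4p},\qquad\lambda=4pM^2H_{6p}.$$
The pairs $P_a$ run cyclically through $\{1,2\},\{2,3\},\{1,3\}$. In each phase of era $a$, one member of $P_a$ is the *winner* and the other is the *loser*. The roles alternate from phase to phase.

A block of phase $(a,j)$ consists of $\lambda$ cycles followed by these *extras*:

- no copies of the winner;
- $u_{a,j}$ copies of the loser;
- $H_a$ copies of each state in $[M+1]\setminus P_a$.

The total length is at most $96p^3\cdot10pM^3\cdot uK^{48p^2}\le T$. Instance $(a,j)$ follows the master sequence through phase $(a,j)$, and then plays cycles until time $T$.

In this instance, the number of extras equal to the winner of phase $(a,j)$ is at most
$$4p\Big(\sum_{j'<j}u_{a,j'}+4p\sum_{a'<a}H_{a'}\Big)\le4p\cdot\frac{3u_{a,j}}K=\frac{p\,u_{a,j}}{48}. \tag{2}$$
Indeed, the first term in parentheses is at most $2u_{a,j}/K$. For $a>1$, the second is at most $8pH_{a-1}\le K^{4p}H_{a-1}=u_{a,1}/K$.

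**Cheap phases.** Fix arbitrary messages on the master sequence. In every cycle, two states share a message. The *pool* of a block is a pair that does so most often, hence in at least $\lambda/M^2$ of the block's cycles.

For a decoder $\rho$, let $o(\rho)$ be the least state of $[M+1]$ outside its image. The decoder errs on every occurrence of $o(\rho)$.

Define the *excess* of a decoder sequence as follows. Count its errors on extras, and add the number of errors minus one for each cycle on which it is constant. Every contribution is nonnegative.

Phase $(a,j)$ is *cheap* if some decoder sequence with at most $p$ segments has excess below $p\,u_{a,j}$ on the prefix ending with that phase. Call such a sequence a *witness*. A block is *steady* for a witness if the witness is constant on it. A witness for $(a,j)$ has two properties.

**(W1)** *In every steady block, $o(\rho)$ belongs to the pool.* Otherwise at least $\lambda/M^2\ge p\,u_{a,j}$ cycles have two errors.

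**(W2)** *With at most $2p-2$ exceptions, every block in phases $(a,1),\dots,(a,j)$ is steady, has $o(\rho)\in P_a$, and has $o(\rho)$ equal to the winner if it lies in phase $(a,j)$.* At most $p-1$ blocks are not steady. Every steady exception contributes at least $u_{a,j}$ to the excess, so there are at most $p-1$ of those.

**Claim 1.** *If at most $p$ phases of era $a$ are not cheap, then some block of that era has pool $P_a$.*

Suppose no block does. Let $\pi$ be a witness for the era's last cheap phase. Take any cheap phase $(a,j')$, with witness $\pi'$. One of its $4p$ blocks is an exception in (W2) for neither witness. By (W1), this block's pool contains the winner of $(a,j')$. It also contains the state $o(\rho)\in P_a$, where $\rho$ is the decoder that $\pi$ uses there. Since the pool is not $P_a$, these two states coincide.

Split the era's phases into $2p$ consecutive pairs. At least $p$ pairs consist of two cheap phases. The two winners differ, so $\pi$ changes within each such pair. This makes $p$ changes, a contradiction.

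**Claim 2.** *At least a $1/24$ fraction of all phases are not cheap.*

Split the eras into $2p$ consecutive triples. Call a triple *good* if its three eras all satisfy the hypothesis of Claim 1. A good triple contains blocks with pools $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$, which have no common element. By (W1), a witness for any later phase must change within that triple.

If there were $p+1$ good triples, a witness for a cheap phase in the last one would change $p$ times. So at least $p$ triples are not good. Together they contain at least $p^2$ phases that are not cheap, out of $24p^2$ phases in all.

**Choosing the instance.** Run any sender, with horizon $T$, on the master sequence. By Claim 2, some phase $(a,j)$ fails to be cheap with probability at least $1/24$. The messages through that phase have the same law in instance $(a,j)$.

Let $z$ be the number of complete cycles in this instance, and let $x$ be the least excess of a $p$-segment sequence through phase $(a,j)$. Then $\mathbb Ex\ge p\,u_{a,j}/24$. A $p$-segment sequence is constant on all but $p-1$ cycles, so
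$$T-V_p\ge z-(p-1)+x.$$
The dictionary that omits only the winner from $[M+1]$ shows, by (2), that
$$T-\mathrm{OPT}\le z+1+p\,u_{a,j}/48.$$
Since $u_{a,j}\ge Ku$, we conclude that
$$\mathrm{OPT}-\mathbb EV_p\ge\frac{p\,u_{a,j}}{48}-p\ge12pu-p\ge u.\qquad∎$$

### A.4 Proof of Theorem 6.2

Let $n$ be the number of languages. If $n=1$, then $\Gamma_T(p)=0$, so assume $n\ge2$.

**All adjacent pairs are compatible.** Let $\mathcal P=\operatorname{conv}\{g_\rho\}-\mathbb R_+^N$. Its vertices are exactly the languages. Indeed, a dominated vector is not a vertex, and a maximal binary vector is the unique maximizer for weights equal to one on its support and small and positive elsewhere.

A bounded edge of $\mathcal P$ is exposed by a strictly positive vector and contains no third binary vector, so its endpoints are adjacent. An unbounded edge has its direction in $-\mathbb R_+^N$. The edges at a vertex generate the tangent cone there. Hence, for any languages $v$ and $v^*$, we have coordinatewise
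$$v^*-v\le\sum_{v'\text{ adjacent to }v}\alpha_{v'}(v'-v)$$
for some $\alpha_{v'}\ge0$. Fix such coefficients for each pair, and let $\alpha\ge1$ bound all of them. For every $c\ge0$, a uniformly random neighbor $v'$ of $v$ then satisfies
$$\mathbb E\max\{0,\langle c,v'-v\rangle\}\ge\theta\max_{v^*}\langle c,v^*-v\rangle,\qquad\theta:=\frac1{\alpha n}. \tag{3}$$

Run the sender of Section 5.1 with this $\theta$, with languages in place of dictionaries, and with these changes:

- Put $c_I(v)=\langle c_I,v\rangle$ and $F(B)=\{v:L(v)<B\}$.
- Replace $q^2$ by an integer $E\ge1$ in the definition of $\delta_e$, so there are at most $E$ epochs.
- Use no anchors. After drawing $v$, use an encoder that it shares with a uniformly random neighbor.

The proof of Lemma A.3 is unchanged, and (3) gives the conclusion of Lemma A.4. Every batch of epoch $e$, except possibly the last of the game, adds $\delta_e$ to some $L(v)<\kappa\delta_e$. So an epoch has at most $n\kappa+1$ batches. Using one decoder per batch and applying (1),
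$$\Gamma_T(p)\le2^{1-E}T+\kappa\qquad\text{whenever }p\ge(n\kappa+1)E.$$

**Some adjacent pair is incompatible.** Call the pair $v^0,v^1$. The conditions defining adjacency are rational, so we may choose $w$ with positive integer entries. Let $f=\langle w,v^0\rangle$ and $h=2\|w\|_1+1$. A *cycle* now lists each state $\omega$ exactly $w(\omega)$ times.

A decoder $\rho$ earns at most $f$ on a cycle. It earns at most $f-1$ unless $g_\rho\in\{v^0,v^1\}$ and it earns $g_\rho(\omega_t)$ in every round of the cycle. In that case, say that the cycle *serves* $g_\rho$. No cycle serves both languages, since the messages on one occurrence of each state would then define a shared encoder.

By maximality, there are states $y_0,y_1$ with $v^i(y_i)=1$ and $v^{1-i}(y_i)=0$. Let $b=32h^2p^2$ and $u=\lfloor T/(bh)\rfloor$. Nature plays $b$ blocks. Each has $2u$ cycles followed by $u$ copies of $y_z$, where $z$ is a fresh uniform bit. The fewer than $bh$ remaining rounds do not affect $\varepsilon(p)$, and we ignore them.

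After a block's cycles, choose $i$ such that at most $u$ of them serve $v^{1-i}$. This choice is independent of $z$. On the block, a decoder with $g_\rho=v^i$ earns at most $2uf+u\,\mathbb 1\{z=i\}$. Any other decoder loses at least $u$ on the cycles, so it earns at most $2uf$. Fewer than $p$ blocks contain a change of decoder, and each block has length $hu$. Hence
$$\mathbb EV_p\le b(2uf+u/2)+phu.$$

By Khintchine's inequality, a sum of $b$ independent uniform signs has expected absolute value at least $\sqrt{b/2}$. Taking the better of the two languages gives
$$\mathbb E\,\mathrm{OPT}\ge b(2uf+u/2)+u\sqrt{b/8}=b(2uf+u/2)+2phu.$$
So some fixed choice of the bits has $\mathrm{OPT}-\mathbb EV_p\ge phu$. It follows that $\varepsilon(p)\ge1/(32h^2p)$.

**The upper bound for every game.** We use the shrinking dartboard algorithm of Geulen et al. [2010]. For $n$ experts with oblivious rewards in $[0,1]$ and a parameter $\eta\le1/2$, it has expected regret at most $\ln n/\eta+\eta T$. In each round it switches with conditional probability at most $\eta$.

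Run it on the languages with $\eta=p/(4T)$, and use an encoder that realizes the current language. The probability of at least $p$ switches is at most $\binom Tp\eta^p\le(e/4)^p$. Outside this event, $V_p$ is at least the algorithm's reward. Therefore
$$\varepsilon(p)\le\frac{4\ln n}p+\Big(\frac e4\Big)^p=\mathcal O(1/p).\qquad∎$$
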